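# Symmetry in Rectangular Multispectral Theory: Hankel Is the Only Transitive Structure with a Real Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what takes the place of symmetry for the rectangular multiparameter eigenvalue problem with $m\ge2$ parameters and $(\ell+m-1)\times\ell$ coefficient matrices, $\ell\ge2$. Consider a real-linear space of complex matrices that is transitive, meaning that no entry vanishes identically in any choice of bases. Fix leading coefficients in this space that have no eigenvalue at infinity. We prove that the spectrum is real for every constant coefficient in the space if and only if, after a change of bases, the space consists of all real Hankel matrices and the leading coefficients are definite. In particular, complex Hermitian matrices have no transitive counterpart. For transitive spaces of real matrices, a uniform bound on the conditioning of the real eigenvalues already forces the Hankel structure. Definite Hankel problems exist in every size, and we prove theorems of Lidskii, Weyl, and Bauer–Fike type for them. We also show that the nested right definite problems of Vermeersch, De, and De Moor, with rows selected in their natural order, exist precisely when $m\le2$.

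## 1 Introduction

Symmetric matrices have a much stronger perturbation theory than general ones. Their eigenvalues are real, move no farther than the norm of a perturbation, and remain well conditioned when they come close together. We ask which structure gives such guarantees for a rectangular multiparameter eigenvalue problem. A small example shows what is at stake.

**Example 1.1.** For real $a$ and $c$, the pencil

$$
\begin{bmatrix}a&0\\0&c-a\\-a&0\end{bmatrix}
+\lambda_1\begin{bmatrix}3&0\\0&1\\1&0\end{bmatrix}
+\lambda_2\begin{bmatrix}0&1\\1&0\\0&3\end{bmatrix}
$$

loses rank at $(a-c,0)$ and at $\bigl(-\tfrac a2,\pm\tfrac12\sqrt{a(3a-2c)}\bigr)$. If $c=0$, all three matrices are Hankel, and the eigenvalues are real and linear in $a$. For any $c\neq0$, two eigenvalues collide at $a=0$ with infinite sensitivity and leave the real plane.

Vermeersch, De, and De Moor [18] developed backward errors, condition numbers, and pseudospectra for rectangular problems. To obtain real spectra, they introduced nested right definite problems, for which they report no general construction beyond $3\times2$ matrices. *Our goal is to identify the symmetric case of this theory: we classify the transitive structures that guarantee a real spectrum and derive global perturbation bounds for them.*

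### 1.1 Structured rectangular multiparameter eigenvalue problems

Throughout, $\ell\ge2$, $k=\ell+m-1$, and $D=\binom km$. All norms are 2-norms.

**Definition 1.2.** Given $A_0,\dots,A_m\in\mathbb C^{k\times\ell}$, the *rectangular multiparameter eigenvalue problem (rMEP)* asks for $\lambda\in\mathbb C^m$ and $x\ne0$ with

$$
\mathcal A(\lambda)x=\Bigl(A_0+\sum_{i=1}^m\lambda_iA_i\Bigr)x=0 .
$$

The eigenvalues $\lambda$ form the spectrum $\Lambda(A_0)$. The *leading coefficients* $A_1,\dots,A_m$ are *nonsingular* if there is no eigenvalue at infinity, that is, if $\sum_{i\ge1}\lambda_iA_i$ has rank $\ell$ for every nonzero $\lambda\in\mathbb C^m$.

Suppose that $\ker\mathcal A(\lambda)$ is spanned by a unit vector $x$, and let $Y\in\mathbb C^{k\times m}$ hold an orthonormal basis of the left null space. The eigenvalue is *simple* if the auxiliary matrix

$$
B=Y^{\mathrm H}\begin{bmatrix}A_1x&\cdots&A_mx\end{bmatrix}
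$$

is nonsingular. Let $\gamma(\lambda)=\|E_0\|+\sum_{i\ge1}|\lambda_i|\|E_i\|$, where the $E_i$ are fixed error matrices. By [18], the absolute condition number of a simple eigenvalue is $\gamma(\lambda)\|B^{-1}\|$, and the $\epsilon$-pseudospectrum is the set where $\sigma_{\min}(\mathcal A(\lambda))\le\epsilon\gamma(\lambda)$.

**Definition 1.3.** A *structure* is a real-linear subspace $\mathcal L\subseteq\mathbb C^{k\times\ell}$. It is *transitive* if, for all nonzero $y\in\mathbb C^k$ and $x\in\mathbb C^\ell$, some $A\in\mathcal L$ has $y^{\mathrm T}Ax\ne0$.

Equivalently, the vectors $Ax$ with $A\in\mathcal L$ span $\mathbb C^k$ for every $x\ne0$. In terms of backward errors, every approximate eigenpair becomes exact after perturbing $A_0$ within the complex span of $\mathcal L$. The symmetric, Hermitian, Toeplitz, and Hankel structures are transitive. A structure with a prescribed zero entry is not.

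We number rows and columns from zero and identify a vector $x$ with the polynomial $x(t)=\sum_bx_bt^b$. Let $\mathcal H$ be the space of real $k\times\ell$ Hankel matrices $[h_{a+b}]$, which has dimension $k+\ell-1$. It is transitive because $y^{\mathrm T}[h_{a+b}]x$ pairs $h$ with the coefficients of $y(t)x(t)$.

For $i=1,\dots,m$, let $P_i\in\mathbb R^{k\times\ell}$ represent multiplication by $t^{i-1}$, so that $P_i^{\mathrm T}$ selects $\ell$ consecutive rows. For $m\ge2$,

$$
A\text{ is Hankel}\iff P_1^{\mathrm T}A,\dots,P_m^{\mathrm T}A\text{ are symmetric}.\tag{1}
$$

One direction is clear. For the other, symmetry of the blocks that start at rows $o+1$ and $o$ gives $A_{a+o+1,b}=A_{b+o+1,a}=A_{a+o,b+1}$.

**Example 1.4.** Our running example has the leading coefficients of Example 1.1 and the Hankel matrix $A_0$ with $h=(a,b,-a,-b)$. Write $(a,b)=\rho(\cos3\theta,\sin3\theta)$. At $\lambda=\rho(\cos\theta,\sin\theta)$, the pencil is the rank-one Hankel matrix with $h_j=4\rho\cos^{3-j}\theta\sin^j\theta$. The three choices of $\theta$ give three real eigenvalues. A loop of $(a,b)$ around the origin permutes them cyclically. Unlike the eigenvalues of a symmetric matrix, they cannot be ordered continuously.

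### 1.2 Definiteness, hyperbolicity, and symmetrization

Right definiteness of coupled square multiparameter problems is classical [2], and their conditioning is studied in [8]. For the rMEP, Shapiro and Shapiro [17] counted the eigenvalues. Alsubaie [1] and Hochstenbach, Košir, and Plestenjak [7] reduced the problem to operator determinants on symmetric tensors.

In geometric terms, a structure guarantees a real spectrum when its rank-deficient matrices form a *hyperbolic variety* [10, 16]. The rank-deficient Hankel matrices form a secant variety of the rational normal curve, and Kummer and Sinn [11] showed that such secant varieties are hyperbolic. The symmetry of the associated operator determinants is a form of Hermite reciprocity [15]. We therefore regard the spectral theorem of Section 3.2 as a matrix version of known geometry, and we include a direct proof.

Our main result is the converse. For $m=1$, it corresponds to asking whether a space of real matrices with real eigenvalues can be symmetrized. Lax [12] showed that this fails in general, while positive results hold for strongly hyperbolic spaces of nearly maximal dimension [14].

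We use three earlier ideas. Topology can force eigenvalues to cross [4, 13]. A finite map between smooth varieties with real fibers is unramified at real points [10]. Finally, Eisenbud [3] bounded the dimensions of the rank strata of transitive spaces, which he calls 1-generic. A central step below shows that, for $k>\ell$, only Hankel matrices attain his bound for the stratum of corank two.

### 1.3 Outline and contributions

Section 2 collects properties of transitive structures. In Section 3, we construct definite Hankel problems, *decide when nested right definite problems with ordered row selections exist*, and *prove global perturbation bounds for definite Hankel problems*.

Section 4 contains the main results, for $m\ge2$ and nonsingular leading coefficients. *Up to a change of bases, $\mathcal H$ is the only transitive structure that can guarantee a real spectrum* (Theorem 4.1). *It is also the only transitive structure of real matrices that can guarantee bounded conditioning* (Theorem 4.2).

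Section 5 applies the results to a realization problem, and Section 6 lists open questions. Appendix A recalls two classical lemmas on bilinear maps.

## 2 Transitive structures

We first discuss simple eigenvalues (Section 2.1) and then the geometry of rank-deficient matrices (Section 2.2).

### 2.1 Simple eigenvalues

**Lemma 2.1.** *Let $\mathcal L$ be a transitive structure that contains nonsingular leading coefficients. The spectrum is finite for every $A_0$, and it is uniformly bounded when $A_0$ is bounded. For $A_0$ in a dense open subset of $\mathcal L$, there are exactly $D$ eigenvalues, all simple.*

*Proof.* There is a $c>0$ with $\sigma_{\min}(\mathcal A(\lambda))\ge c\|\lambda\|-\|A_0\|$. This bounds the spectrum, and a bounded affine variety is finite.

The homogenized problem consists of $k$ bilinear equations on $\mathbb P^m\times\mathbb P^{\ell-1}$ and has no solution at infinity. Let $A_0$ vary in the complex span of $\mathcal L$. By transitivity, the derivative of the equations with respect to $A_0$ is surjective. By generic smoothness, the equations meet transversally for all $A_0$ outside a proper algebraic subset. This subset does not contain $\mathcal L$, which is Zariski dense in its complex span.

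Transversality at $(\lambda,x)$ says that

$$
(w,x')\mapsto\sum_iw_iA_ix+\mathcal A(\lambda)x'\tag{2}
$$

is an isomorphism $\mathbb C^m\times(\mathbb C^\ell/\mathbb Cx)\to\mathbb C^k$. This is equivalent to simplicity. The number of solutions is then the multihomogeneous Bézout number $\binom km$. ∎

The next lemma is the form that the unramifiedness theorem of [10] takes here.

**Lemma 2.2.** *In the setting of Lemma 2.1, suppose that $\Lambda(A_0)\subset\mathbb R^m$ for all $A_0\in\mathcal L$. Then every eigenvalue with a one-dimensional eigenspace is simple.*

*Proof.* Let $(\lambda^*,x)$ be such an eigenpair, and let $G\in\mathcal L$. The $k$ equations $(\mathcal A(\lambda)+tG)v=0$ are posed on the $(k+1)$-dimensional manifold of triples $(t,\lambda,[v])$. The point $(0,\lambda^*,[x])$ is isolated among the solutions with $t=0$. Hence a Puiseux branch

$$
t=s^q,\qquad\lambda=\lambda^*+\sum_{j\ge1}c_js^j
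$$

passes through it. Since $\lambda$ is real whenever $s^q$ is real, both $c_j$ and $c_je^{\mathrm i\pi j/q}$ are real. So $c_j=0$ unless $q$ divides $j$, and $\lambda$ is holomorphic in $t$.

The kernel remains one-dimensional for small $t$, so it has a holomorphic generator. Differentiating at $t=0$ gives $B\lambda'(0)=-Y^{\mathrm H}Gx$. By transitivity, these right-hand sides span $\mathbb C^m$. Thus $B$ is nonsingular. ∎

### 2.2 The incidence variety

Let $\mathcal M$ be an $n$-dimensional complex vector space, and let $\varphi:\mathcal M\to\mathbb C^{k\times\ell}$ be linear with transitive image. Except in Section 4.3, $\varphi$ is an inclusion, and we omit it from the notation.

Write $y\cdot x\in\mathcal M^*$ for the functional $A\mapsto y^{\mathrm T}Ax$. This product has no zero divisors, so $n\ge k+\ell-1$ by Lemma A.1. For $c\ge1$, put

$$
Z_c=\{A\in\mathcal M:\dim\ker A=c\}.
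$$

For $A\in Z_c$, let $\rho_A:\mathcal M\to\operatorname{Hom}(\ker A,\ \mathbb C^k/\operatorname{range}A)$ be the compression map.

**Lemma 2.3** (cf. [3]). *The map $\rho_A$ has rank at least $2c+m-2$ and vanishes on the tangent vectors of curves in $Z_c$ through $A$. In particular, $\operatorname{codim}Z_c\ge2c+m-2$.*

*Proof.* The rank of $\rho_A$ is the dimension of the span of $\ker A^{\mathrm T}\cdot\ker A$. The two factors have dimensions $c+m-1$ and $c$, so Lemma A.1 gives the first claim. Along a curve $A(t)$ in $Z_c$, every $x\in\ker A(0)$ extends to a differentiable null vector $x(t)$. Hence $A'(0)x=-A(0)x'(0)$ lies in the range of $A(0)$. ∎

The *incidence variety* is

$$
I=\{([A],[x])\in\mathbb P(\mathcal M)\times\mathbb P^{\ell-1}:Ax=0\}.
$$

By transitivity, $I$ is a projective bundle over $\mathbb P^{\ell-1}$ with fiber $\mathbb P^{n-k-1}$. It is smooth and irreducible of dimension $d=n-m-1$. By Lemma 2.3, its part over $Z_c$ has codimension at least $c-1$. Thus $I$ maps birationally onto the variety of rank-deficient matrices in $\mathbb P(\mathcal M)$.

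Let $\zeta$ and $\xi$ be the hyperplane classes of $\mathbb P(\mathcal M)$ and $\mathbb P^{\ell-1}$. Since $I$ is a transversal intersection of $k$ divisors of class $\zeta+\xi$, we have the following intersection numbers and canonical class on $I$:

$$
\zeta^d=\binom k{\ell-1},\qquad
\xi\,\zeta^{d-1}=\binom k{\ell-2},\qquad
K_I=(k-n)\zeta+(m-1)\xi.\tag{3}
$$

We also use two standard properties of projective bundles [6, Section II.7]. For $j\ge0$, the sections of $\mathcal O(j\xi)$ are the forms of degree $j$ in $x$. If $n\ge k+2$, then $\operatorname{Pic}I=\mathbb Z\zeta\oplus\mathbb Z\xi$.

## 3 Definite Hankel problems

We introduce the appropriate notion of definiteness (Section 3.1), prove a spectral theorem (Section 3.2), and derive two perturbation bounds (Section 3.3).

### 3.1 Definition and existence

**Definition 3.1.** Leading coefficients $A_1,\dots,A_m\in\mathcal H$ are *definite* if

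$$
\delta(x)=\det\bigl[x^{\mathrm H}P_i^{\mathrm T}A_jx\bigr]_{i,j=1}^m\ne0
\qquad\text{for all nonzero }x\in\mathbb C^\ell .
$$

**Proposition 3.2.** *Let $J_1<\dots<J_m$ be disjoint compact intervals, and let $\mu_j$ be a finite positive measure on $J_j$ with at least $\ell$ points in its support. The moment matrices $A_j=[\int t^{a+b}\,d\mu_j]$ are definite.*

*Proof.* By multilinearity and the Vandermonde formula,

$$
\delta(x)=\int\prod_{i<j}(t_j-t_i)\prod_j|x(t_j)|^2\,d\mu_1(t_1)\cdots d\mu_m(t_m).
$$

This is positive because $x(t)$ has at most $\ell-1$ roots. ∎

In [18], an rMEP is *nested right definite* if $m$ row selections $Q_i^{\mathrm T}\mathcal A(\lambda)$ form a right definite coupled problem. As usual, this means that all $Q_i^{\mathrm T}A_j$ are Hermitian and that the operator determinant of the leading coefficients is positive definite on $(\mathbb C^\ell)^{\otimes m}$. In particular,

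$$
\det\bigl[x_i^{\mathrm H}Q_i^{\mathrm T}A_jx_i\bigr]_{i,j=1}^m>0\tag{4}
$$

for all nonzero $x_1,\dots,x_m$. Definition 3.1 only tests $x_1=\dots=x_m$, and this difference matters.

**Proposition 3.3.** *Assume that row selections preserve the order of the rows. For every $\ell\ge2$, nested right definite problems exist if and only if $m\le2$.*

*Proof.* The case $m=1$ is clear. For $m=2$, take $J_1<0<J_2$ in Proposition 3.2, $Q_i=P_i$, and any $A_0\in\mathcal H$. Then $P_2^{\mathrm T}A_1$ is negative definite, and the other three blocks are positive definite. Hence

$$
P_1^{\mathrm T}A_1\otimes P_2^{\mathrm T}A_2-P_1^{\mathrm T}A_2\otimes P_2^{\mathrm T}A_1
$$

is positive definite.

Let $m\ge3$, and suppose that row $r$ of the $i$th selection is row $r+o_i(r)$ of the pencil. Each $o_i$ is nondecreasing with values in $\{0,\dots,m-1\}$. Taking all $x_i=e_r$ in (4) shows that $o_1(r),\dots,o_m(r)$ are distinct. Their sum is therefore independent of $r$, so each $o_i$ is constant. After renumbering the selections, $Q_i=P_i$.

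Since $P_1^{\mathrm T}A_j$ is Hermitian, $(A_j)_{11}$ is real. Since $P_2^{\mathrm T}A_j$ is Hermitian, $(A_j)_{20}=(A_j)_{11}$. The choice $x_1=e_1$, $x_3=e_0$ now gives two equal rows in (4), a contradiction. ∎

### 3.2 Spectral theorem

Let $\Pi$ be the orthogonal projector onto the symmetric tensors $\operatorname{Sym}^m\mathbb C^\ell$, a space of dimension $D$. On this space, define

$$
\Delta(C_1,\dots,C_m)=\Pi\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,P_1^{\mathrm T}C_{\sigma(1)}\otimes\dots\otimes P_m^{\mathrm T}C_{\sigma(m)} .
$$

This operator is multilinear and alternating in the $C_j$. It is real symmetric when all $C_j\in\mathcal H$. Put $\Delta_0=\Delta(A_1,\dots,A_m)$, and obtain $\Delta_i$ by replacing $A_i$ with $-A_0$.

Replacing $A_i$ with $-\mathcal A(\lambda)$ instead gives $\Delta_i-\lambda_i\Delta_0$. With $\alpha=\max_{j\ge1}\|A_j\|$, every unit vector $x$ therefore satisfies

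$$
\|(\Delta_i-\lambda_i\Delta_0)x^{\otimes m}\|\le m!\,\alpha^{m-1}\|\mathcal A(\lambda)x\|,
\qquad
(x^{\otimes m})^{\mathrm H}\Delta_0x^{\otimes m}=\delta(x).\tag{5}
$$

**Theorem 3.4.** *For $A_1,\dots,A_m\in\mathcal H$, the following are equivalent:*

1. *the leading coefficients are definite;*
2. *they are nonsingular, and $\Lambda(A_0)\subset\mathbb R^m$ for every $A_0\in\mathcal H$;*
3. *$\Delta_0$ is positive or negative definite.*

*In that case, for every $A_0\in\mathcal H$, the matrices $\Delta_0^{-1}\Delta_i$ commute and have joint spectrum $\Lambda(A_0)$. They have a $\Delta_0$-orthogonal basis of joint eigenvectors $x_p^{\otimes m}$, where the $x_p$ are real eigenvectors of the rMEP.*

*Proof.* (3) ⇒ (1) follows from (5).

(1) ⇒ (2). An eigenpair satisfies

$$
\sum_j(x^{\mathrm H}P_i^{\mathrm T}A_jx)\lambda_j=-x^{\mathrm H}P_i^{\mathrm T}A_0x,\qquad i=1,\dots,m.
$$

This linear system is real and nonsingular, so $\lambda$ is real. For $A_0=0$ it gives $\lambda=0$, which proves nonsingularity.

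(2) ⇒ (3). We first show that every real $x\neq0$ spans the kernel of a matrix in $\mathcal H$. Let $e=\deg x$. For a polynomial $f$, let $h(f)$ be the coefficient of $t^{e-1}$ in $f\bmod x$ plus the coefficient of $t^{k+e}$ in $f$. The first term is zero if $e=0$. Define $A_0\in\mathcal H$ by $y^{\mathrm T}A_0v=h(yv)$. Then $A_0x=0$.

Suppose that $A_0v=0$. If $\deg v>e$, then $y=t^{k-\deg v}x$ has degree less than $k$ and gives $h(yv)\ne0$, which is impossible. So $\deg v\le e$, and the second term of $h(yv)$ always vanishes. The first term vanishes for all $y$ only if $x$ divides $v$. Thus $x$ spans $\ker A_0$.

Since the blocks $P_i^{\mathrm T}A_0$ are symmetric, $P_1x,\dots,P_mx$ form a basis of the left null space of $A_0$. Lemma 2.2, applied to the eigenvalue $0$, gives $\delta(x)\ne0$. So $\delta$ has constant sign on the connected set $\mathbb R^\ell\setminus\{0\}$.

Now choose $A_0\in\mathcal H$ with $D$ simple eigenvalues $\lambda^{(p)}$. They are real and have real eigenvectors $x_p$. By (5), $z_p=x_p^{\otimes m}$ satisfies $\Delta_iz_p=\lambda_i^{(p)}\Delta_0z_p$. Symmetry gives $z_p^{\mathrm T}\Delta_0z_q=0$ for $p\ne q$, and the numbers $z_p^{\mathrm T}\Delta_0z_p=\delta(x_p)$ are nonzero and have one sign. Hence the $z_p$ form a basis, and $\Delta_0$ is definite.

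This also produces the stated eigenbasis for a dense set of $A_0$. For any other $A_0$, take limits of unit eigenvectors along a subsequence. The limiting tensors are nonzero and $\Delta_0$-orthogonal, so they still form a basis. Finally, (5) shows that every eigenvalue of the rMEP is a joint eigenvalue. ∎

We count eigenvalues with their multiplicities as joint eigenvalues, so there are always $D$ of them. After changing the sign of all $\Delta_i$ if necessary, we assume that $\Delta_0$ is positive definite. The matrices

$$
M_i(A_0)=\Delta_0^{-1/2}\Delta_i\Delta_0^{-1/2},\qquad i=1,\dots,m,
$$

are real symmetric, commute, and depend linearly on $A_0\in\mathcal H$.

### 3.3 Two perturbation bounds

The first bound concerns Hankel perturbations of $A_0$ of any size. Its proof follows the classical proof of Lidskii's theorem [9, Section II.6].

**Theorem 3.5.** *Let the leading coefficients be definite, let $A_0,G\in\mathcal H$, and let $g^{(1)},\dots,g^{(D)}$ be the elements of $\Lambda(G)$. There are enumerations $\lambda^{(p)}$ of $\Lambda(A_0)$ and $\tilde\lambda^{(p)}$ of $\Lambda(A_0+G)$, and a doubly stochastic matrix $S$, such that*

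$$
\tilde\lambda^{(p)}-\lambda^{(p)}=\sum_qS_{pq}\,g^{(q)} .
$$

*Consequently, $\sum_pf(\tilde\lambda^{(p)}-\lambda^{(p)})\le\sum_qf(g^{(q)})$ for every convex $f:\mathbb R^m\to\mathbb R$, and*

$$
\max_p\|\tilde\lambda^{(p)}-\lambda^{(p)}\|\le\frac{\|G\|}{\nu},
\qquad
\nu=\min_{w\in\mathbb R^m,\ \|w\|=1}\sigma_{\min}\Bigl(\sum_iw_iA_i\Bigr).\tag{6}
$$

*Proof.* Put $M_i(t)=M_i(A_0)+tM_i(G)$. Choose $t_0\in\mathbb R$ at which the number of distinct joint eigenvalues is maximal. Choose $w\in\mathbb R^m$ such that $\lambda\mapsto w^{\mathrm T}\lambda$ separates them. By Rellich's theorem [9, Section II.6], $\sum_iw_iM_i(t)$ has a real orthonormal eigenbasis $u_p(t)$ that is analytic on $\mathbb R$.

By maximality, the eigenspaces of this combination are the joint eigenspaces for $t$ near $t_0$. Hence

$$
M_i(t)u_p(t)=\lambda_i^{(p)}(t)u_p(t),\qquad\lambda_i^{(p)}(t)=u_p(t)^{\mathrm T}M_i(t)u_p(t),
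$$

holds near $t_0$, and by analyticity for all $t$. If $v_q$ is an orthonormal joint eigenbasis of the $M_i(G)$, then

$$
\frac{d}{dt}\lambda_i^{(p)}(t)=u_p(t)^{\mathrm T}M_i(G)u_p(t)=\sum_q\bigl(u_p(t)^{\mathrm T}v_q\bigr)^2g_i^{(q)} .
$$

Take $S_{pq}=\int_0^1(u_p(t)^{\mathrm T}v_q)^2\,dt$. Jensen's inequality gives the statement about $f$. Finally, $\sum_ig_i^{(q)}A_ix=-Gx$ for some unit vector $x$, so $\nu\|g^{(q)}\|\le\|G\|$. ∎

The second bound covers complex, unstructured perturbations of all coefficients.

**Theorem 3.6.** *Let the leading coefficients be definite, and put $C=\sqrt m\,m!\,\alpha^{m-1}/\sigma_{\min}(\Delta_0)$. For all $A_0\in\mathcal H$ and $\lambda\in\mathbb C^m$,*

$$
\operatorname{dist}(\lambda,\Lambda(A_0))\le C\,\sigma_{\min}(\mathcal A(\lambda)).\tag{7}
$$

*Thus every point $\lambda$ of the $\epsilon$-pseudospectrum lies within $C\gamma(\lambda)\epsilon$ of the spectrum. Moreover, $\|B^{-1}\|\le C$ at every simple eigenvalue.*

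*Proof.* Let the unit vector $x$ attain $\sigma_{\min}(\mathcal A(\lambda))$, and put $u=\Delta_0^{1/2}x^{\otimes m}$. Expanding $u$ in an orthonormal joint eigenbasis and using (5) gives

$$
\operatorname{dist}(\lambda,\Lambda(A_0))^2\|u\|^2\le\sum_i\|(M_i-\lambda_i)u\|^2
\le\frac{m\,(m!\,\alpha^{m-1})^2}{\sigma_{\min}(\Delta_0)}\,\|\mathcal A(\lambda)x\|^2 .
$$

Since $\|u\|^2\ge\sigma_{\min}(\Delta_0)$, this proves (7).

Let $(\lambda,x)$ be a simple eigenpair and $w\in\mathbb C^m$. Choose $x'$ with $\mathcal A(\lambda)x'=-(I-YY^{\mathrm H})\sum_iw_iA_ix$. For small $t>0$,

$$
\|\mathcal A(\lambda+tw)(x+tx')\|=t\|Bw\|+O(t^2).
$$

So (7) implies $\|w\|\le C\|Bw\|$. This last implication does not use the Hankel structure. ∎

**Example 3.7.** In the running example,

$$
\delta(x)=(3|x_0|^2+|x_1|^2)(|x_0|^2+3|x_1|^2)-4(\operatorname{Re}x_0\bar x_1)^2\ge3\|x\|^4,
$$

and $\nu=1$. Although the eigenvalues cannot be ordered continuously, the spectra before and after a Hankel perturbation $G$ can be matched within distance $\|G\|$.

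## 4 Uniqueness of the Hankel structure

We now show that no other transitive structure has these properties.

**Theorem 4.1.** *Let $m,\ell\ge2$, and let $\mathcal L\subseteq\mathbb C^{k\times\ell}$ be a transitive structure that contains nonsingular leading coefficients $A_1,\dots,A_m$. The following are equivalent:*

1. *$\Lambda(A_0)\subset\mathbb R^m$ for every $A_0\in\mathcal L$;*
2. *there are invertible matrices $U$ and $V$ such that $U\mathcal LV=\mathcal H$ and $UA_1V,\dots,UA_mV$ are definite.*

**Theorem 4.2.** *Let $m,\ell\ge2$, and let $\mathcal L\subseteq\mathbb R^{k\times\ell}$ be a transitive structure that is not of the form $U\mathcal HV$ with real invertible $U$ and $V$. For every choice of nonsingular leading coefficients in $\mathcal L$:*

1. *some $A_0\in\mathcal L$ has a real eigenvalue with a one-dimensional eigenspace that is not simple;*
2. *$\|B^{-1}\|$ is unbounded over the real simple eigenvalues as $A_0$ ranges over $\mathcal L$, so (7) holds for no constant $C$.*

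The proofs have three parts. A topological argument produces many matrices of corank two (Section 4.1). An intersection-theoretic argument turns them into $m$ symmetry relations (Section 4.2). The canonical class reduces complex structures to real ones (Section 4.3). We combine the parts in Section 4.4.

### 4.1 Eigenvalues must cross

**Proposition 4.3.** *Let $m\ge1$, and let $\mathcal L\subseteq\mathbb R^{k\times\ell}$ be a transitive structure with complex span $\mathcal M$ that contains nonsingular leading coefficients. Suppose that, for all $A_0\in\mathcal L$, every real eigenvalue with a one-dimensional eigenspace is simple. Then $Z_2$ contains a real matrix and has a component of codimension $m+2$ in $\mathcal M$.*

*Proof.* We use a consequence of stratification and transversality. Removing a closed semialgebraic set of codimension at least two from a connected manifold leaves it connected, and the inclusion induces a surjection of fundamental groups. If the codimension is at least three, it induces an isomorphism.

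Put $N=n-m$. By Lemma 2.3, $\dim_{\mathbb R}(Z_c\cap\mathcal L)\le\dim_{\mathbb C}Z_c\le N-2c+2$. It therefore suffices to rule out that $\dim_{\mathbb R}(Z_2\cap\mathcal L)\le N-3$. Assume that this inequality holds, and consider

$$
R=\{(A,[x])\in\mathcal L\times\mathbb{RP}^{\ell-1}:Ax=0\}.
$$

This is a vector bundle over $\mathbb{RP}^{\ell-1}$. It is thus a connected $N$-dimensional manifold with nontrivial fundamental group.

Let $\mathcal E$ be the real span of $A_1,\dots,A_m$. The map

$$
F:R\to\mathcal L/\mathcal E\cong\mathbb R^N,\qquad F(A,[x])=A+\mathcal E,
$$

is proper by Lemma 2.1. Let $\Sigma\subset R$ be the closed set where $\dim\ker A\ge2$. The fiber of $R$ over a matrix in $Z_c$ has dimension $c-1$, so

$$
\dim\Sigma\le N-2,\qquad\dim F(\Sigma)\le N-3 .
$$

At a point $(A,[x])$ outside $\Sigma$, the eigenvalue $0$ of the problem with $A_0=A$ is simple. The kernel of $dF$ there is the real kernel of (2), which is zero. So $F$ is a local diffeomorphism outside $\Sigma$.

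It follows that $F^{-1}(F(\Sigma))$ has dimension at most $N-2$. Its complement $R^\circ$ is connected and has nontrivial fundamental group. On the other hand, $\mathbb R^N\setminus F(\Sigma)$ is simply connected. The proper local diffeomorphism $R^\circ\to\mathbb R^N\setminus F(\Sigma)$ is a covering map, hence a homeomorphism. This is a contradiction. ∎

### 4.2 Crossings create symmetry

A *symmetrizer* of $\mathcal M$ is a matrix $T\in\mathbb C^{k\times\ell}$ such that $T^{\mathrm T}A$ is symmetric for all $A\in\mathcal M$. In the notation of Section 2.2, this reads

$$
Tx\cdot v=Tv\cdot x\qquad\text{for all }x,v\in\mathbb C^\ell.\tag{8}
$$

By transitivity, a nonzero symmetrizer is injective. Lemma A.1 then shows that the space of symmetrizers has dimension at most $m$.

**Proposition 4.4.** *Let $m\ge1$, and let $\mathcal M\subseteq\mathbb C^{k\times\ell}$ be a transitive complex space in which $Z_2$ has a component $Z$ of codimension $m+2$. Then the space of symmetrizers has dimension $m$.*

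*Proof.* If $n=k+1$, then $\ell=2$. By Lemma A.2, $\mathcal M$ is Hankel in suitable bases, and $P_1,\dots,P_m$ are symmetrizers. Assume from now on that $n\ge k+2$. We proceed in four steps.

*(i) The class of the crossing divisor.* The part of $I$ over $Z$ is a $\mathbb P^1$-bundle over a variety of dimension $n-m-3=d-2$. Its closure $\Theta$ is a prime divisor, say of class $a\zeta+b\xi$.

Fix a general $A\in Z$ and consider the line $L=\{[A]\}\times\mathbb P(\ker A)$. The divisor $\Theta$ is smooth along $L$. By Lemma 2.3, $\rho_A$ has rank exactly $m+2$.

A tangent vector of $I$ at $([A],[x])\in L$ is represented by a pair $(G,x')$ with $Gx+Ax'=0$. The map $(G,x')\mapsto\rho_A(G)$ vanishes on the tangent space of $\Theta$, and its image is

$$
\mathcal N_x=\{H\in\rho_A(\mathcal M):Hx=0\}.
$$

By transitivity, $H\mapsto Hx$ maps $\rho_A(\mathcal M)$ onto the $(m+1)$-dimensional cokernel of $A$. So $\mathcal N$ is the line bundle on $L$ defined by

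$$
0\to\mathcal N\to\mathcal O_L^{m+2}\to\mathcal O_L(1)^{m+1}\to0,
$$

and it is isomorphic to the normal bundle of $\Theta$ along $L$. Since $\zeta\cdot L=0$ and $\xi\cdot L=1$, we obtain $b=\Theta\cdot L=-(m+1)$.

The image of $\Theta$ in $\mathbb P(\mathcal M)$ has dimension $d-2$, so $\Theta\cdot\zeta^{d-1}=0$. By (3),

$$
a\binom k{\ell-1}=(m+1)\binom k{\ell-2}=(\ell-1)\binom k{\ell-1}.
$$

Hence $\Theta$ has class $(\ell-1)\zeta-(m+1)\xi$.

*(ii) The left null space depends only on the eigenvector.* On $I$, the matrix $A$ induces a map $\mathbb C^\ell/\mathbb Cx\to\mathbb C^k$. The bundle $\mathbb C^\ell/\mathbb Cx$ has determinant $\mathcal O(\xi)$. The top exterior power of the induced map is therefore a section of

$$
\textstyle\bigwedge^{\ell-1}\mathbb C^k\otimes\mathcal O((\ell-1)\zeta-\xi).
$$

It vanishes exactly where $\dim\ker A\ge2$, and elsewhere it is the Plücker vector of the range of $A$. Dividing it by the equation of $\Theta$ leaves a section of $\bigwedge^{\ell-1}\mathbb C^k\otimes\mathcal O(m\xi)$. This is a vector of forms of degree $m$ in $x$ alone.

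Passing from ranges to left null spaces, we obtain a homogeneous polynomial map $\Phi:\mathbb C^\ell\to\bigwedge^m\mathbb C^k$ of degree $m$ with the following property. If $\ker A=\mathbb Cx$, then $\Phi(x)=y_1\wedge\dots\wedge y_m$ for a basis $y_1,\dots,y_m$ of $\ker A^{\mathrm T}$. Let $\Omega$ be the dense open set of vectors $x$ that span the kernel of some $A\in\mathcal M$. For $x\in\Omega$, write $\mathcal Y_x$ for this common left null space.

*(iii) A reciprocity relation.* We claim that

$$
\mathcal Y_x\cdot v=\mathcal Y_v\cdot x\qquad\text{for all }x,v\in\Omega.\tag{9}
$$

For $C_1,\dots,C_m\in\mathcal M$, define a bilinear form on $\operatorname{Sym}^m\mathbb C^\ell$ by

$$
\beta(x^{\otimes m},v^{\otimes m})=\langle\Phi(x),\,C_1v\wedge\dots\wedge C_mv\rangle .
$$

For $x\in\Omega$, its value is $\det[y_i^{\mathrm T}C_jv]$.

The rank-deficient matrices form a cone of codimension at least $m$, so general $C_1,\dots,C_m$ are nonsingular leading coefficients. By Lemma 2.1, we can choose $C_0\in\mathcal M$ such that the pencil $\mathcal C(\lambda)$ has $D$ simple eigenpairs $(\lambda^{(p)},x_p)$. For $y\in\mathcal Y_{x_p}$,

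$$
\sum_j\bigl(\lambda_j^{(q)}-\lambda_j^{(p)}\bigr)\,y^{\mathrm T}C_jx_q
=y^{\mathrm T}\bigl(\mathcal C(\lambda^{(q)})-\mathcal C(\lambda^{(p)})\bigr)x_q=0 .
$$

So $\beta(x_p^{\otimes m},x_q^{\otimes m})=0$ for $p\neq q$. For $p=q$, the value is nonzero by simplicity. The $D$ tensors $x_p^{\otimes m}$ thus form a basis in which $\beta$ is diagonal, and $\beta$ is symmetric. By continuity, it is symmetric for all $C_1,\dots,C_m$.

With $\Phi(v)=y_1'\wedge\dots\wedge y_m'$, this symmetry says that

$$
(y_1\cdot v)\wedge\dots\wedge(y_m\cdot v)=(y'_1\cdot x)\wedge\dots\wedge(y'_m\cdot x)
$$

in $\bigwedge^m\mathcal M^*$. Both sides are nonzero by transitivity, which proves (9).

*(iv) Construction of the symmetrizers.* Fix $x\in\Omega$. The map $u\mapsto u\cdot x$ is injective, and $\Omega$ spans $\mathbb C^\ell$. By (9), each $y\in\mathcal Y_x$ therefore determines a unique linear map $T_y$ with

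$$
T_yv\cdot x=y\cdot v\qquad\text{for all }v .
$$

We have $T_yx=y$, and $T_y$ is injective for $y\ne0$. These maps form an $m$-dimensional space $\mathcal T_x$, and (9) gives $\mathcal T_xv=\mathcal Y_v$ for all $v\in\Omega$.

The space $\mathcal T_x$ does not depend on $x$. To see this, let $T_1,\dots,T_m$ be a basis of $\mathcal T_x$, and let $T\in\mathcal T_{x'}$ with $x'\in\Omega$. The vectors $T_1v,\dots,T_mv$ are independent for every $v\ne0$. Their span contains $Tv$ for $v\in\Omega$, and by continuity for all $v\ne0$. The coefficients of $Tv$ in this basis are regular functions on $\mathbb P^{\ell-1}$, so they are constant. Hence $T\in\mathcal T_x$.

Every $T$ in this common space satisfies $Tv\cdot x=Tx\cdot v$ for all $x\in\Omega$ and all $v$. By continuity, it satisfies (8). ∎

**Proposition 4.5.** *If $m\ge2$ in Proposition 4.4, then $\mathcal M$ is the space of all complex Hankel matrices in suitable bases. If $\mathcal M$ is spanned by real matrices and $Z_2$ contains a real matrix, the bases can be chosen real.*

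*Proof.* Let $\mathcal T$ be the space of symmetrizers. Take $A\in Z_2$ and a basis $e,e'$ of $\ker A$. By (8), $\mathcal Te+\mathcal Te'$ lies in $\ker A^{\mathrm T}$, which has dimension $m+1$. Lemma A.2 gives a basis $T_1,\dots,T_m$ of $\mathcal T$ with $T_je'=T_{j+1}e$. For $j<m$ and all $v$, we obtain from (8)

$$
T_jv\cdot e'=T_je'\cdot v=T_{j+1}e\cdot v=T_{j+1}v\cdot e.\tag{10}
$$

Since $m\ge2$, Lemma A.1 shows that the vectors $T_jv$ with $j<m$ span a space of dimension at least $(m-1)+\ell-1=k-1$. By (10), the $k$-dimensional spaces $\mathbb C^k\cdot e$ and $\mathbb C^k\cdot e'$ meet in dimension at least $k-1$. Their sum has dimension at most $k+1$.

We apply Lemma A.2 again. It identifies $\mathbb C^k$ with the polynomials of degree less than $k$ in such a way that $y\cdot e$ and $y\cdot e'$ become $y(t)$ and $ty(t)$. Now (10) reads $T_{j+1}v=t\,T_jv$.

As $T_mv=t^{m-1}T_1v$ has degree less than $k$, the polynomial $T_1v$ has degree less than $\ell$. Since $T_1$ is injective, we may use the coefficients of $T_1v$ as coordinates of $v$. In these coordinates $T_j=P_j$, so all matrices in $\mathcal M$ are Hankel by (1). The bound $n\ge k+\ell-1$ shows that every Hankel matrix occurs.

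In the real case, $\mathcal T$ is defined by real equations, and $e,e'$ can be chosen real. Both applications of Lemma A.2 then give real bases. ∎

### 4.3 Complex entries give nothing new

**Proposition 4.6.** *Under the hypotheses of Theorem 4.1 and its condition 1, there are bases in which every matrix of $\mathcal L$ is real.*

*Proof.* Let $\mathcal M=\mathcal L\otimes_{\mathbb R}\mathbb C$, of dimension $n$. Let $\varphi$ and $\psi$ be the complex-linear extensions of $A\mapsto A$ and $A\mapsto\bar A$ from $\mathcal L$ to $\mathcal M$. Both have transitive image.

By Section 2.2, the rank-deficient loci of $\varphi$ and $\psi$ in $\mathcal M$ are irreducible of dimension $n-m$. They have the same intersection with $\mathcal L$. A general $A_0\in\mathcal L$ has a real eigenvalue, so this intersection projects onto a dense subset of $\mathcal L/\mathcal E$, where $\mathcal E$ is the real span of the leading coefficients. It thus has real dimension at least $n-m$ and is Zariski dense in both loci. Hence the loci coincide.

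We obtain a birational map of incidence varieties,

$$
f:I_\varphi\dashrightarrow I_\psi,\qquad([A],[x])\mapsto([A],[x']).
$$

Both varieties are smooth and projective. So $f$ and $f^{-1}$ are defined outside sets of codimension at least two, across which sections of line bundles extend (cf. [6, Theorem II.8.19]). As $f$ commutes with the projections to $\mathbb P(\mathcal M)$, pulling back top-degree forms identifies the sections of

$$
K_I+(n-k)\zeta=(m-1)\xi
$$

on the two varieties. These sections are the forms of degree $m-1$ in $x$ and in $x'$, respectively. Thus $[x'^{\otimes(m-1)}]$ is obtained from $[x^{\otimes(m-1)}]$ by a fixed projective transformation.

Since $m\ge2$, the map $[x]\mapsto[x^{\otimes(m-1)}]$ is an embedding. The transformation therefore induces an automorphism of $\mathbb P^{\ell-1}$, so $[x']=[Vx]$ for a fixed invertible $V$.

The irreducible varieties $\{\varphi(A)x=0\}$ and $\{\psi(A)Vx=0\}$ now share a dense open set and hence coincide. For each $x\neq0$, the surjections $A\mapsto\varphi(A)x$ and $A\mapsto\psi(A)Vx$ onto $\mathbb C^k$ have the same kernel. They differ by an invertible matrix $U(x)$. Its entries are regular functions on $\mathbb P^{\ell-1}$, so $U$ is constant. Thus

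$$
\bar AV=UA\qquad\text{for all }A\in\mathcal L .
$$

Define antilinear bijections by $Jx=\overline{Vx}$ and $J'y=\overline{Uy}$. Then $AJ=J'A$ for all $A\in\mathcal L$.

By Lemma 2.1 and the reality of the spectrum, some matrix in $\mathcal L$ has a one-dimensional kernel $\mathbb Cx$. This kernel is invariant under $J$, so $Jx=\tau x$ and $J^2x=|\tau|^2x$. Divide $J$ and $J'$ by $|\tau|$. Then $J'^2Ax=AJ^2x=Ax$ for all $A\in\mathcal L$, so $J'^2$ is the identity by transitivity. Next, $AJ^2=A$ for all $A\in\mathcal L$, so $J^2$ is the identity as well.

Choose bases of vectors fixed by $J$ and $J'$. Every $A\in\mathcal L$ maps fixed vectors to fixed vectors, so it is real in these bases. ∎

**Remark 4.7.** For $m=1$, the class $(m-1)\xi$ is zero and carries no information about the eigenvector. This is where the argument leaves room for complex Hermitian matrices.

### 4.4 Proofs of the main theorems

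*Proof of Theorem 4.1.* Condition 2 implies condition 1 by Theorem 3.4.

Assume condition 1. By Proposition 4.6, we may take $\mathcal L$ real. Lemma 2.2 supplies the hypothesis of Proposition 4.3. Propositions 4.4 and 4.5 then give real bases in which $\mathcal L=\mathcal H$. The leading coefficients are definite by Theorem 3.4. ∎

*Proof of Theorem 4.2.* If statement 1 failed, Propositions 4.3–4.5 would give $\mathcal L=U\mathcal HV$ with real $U$ and $V$. So statement 1 holds.

Shifting that eigenvalue to $0$ gives a point $(A,[x])$ of the bundle $R$ from Section 4.1 at which $\dim\ker A=1$ and $B$ is singular. In the corresponding complex bundle, the points at which (2) is singular form an algebraic subset. This subset is proper by Lemma 2.1, so it is nowhere dense in $R$. Hence $(A,[x])$ is a limit of points of $R$ at which the eigenvalue $0$ is simple.

The function $\sigma_{\min}(B)$ is continuous where the kernel is one-dimensional, so $\|B^{-1}\|\to\infty$ along these points. The last step in the proof of Theorem 3.6 now excludes (7). ∎

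For one parameter, the same argument gives a symmetrization theorem.

**Corollary 4.8.** *Let $\mathcal L\subseteq\mathbb R^{\ell\times\ell}$ be transitive, and let $A_1\in\mathcal L$ be invertible. If $A_0+\lambda A_1$ has only real eigenvalues for every $A_0\in\mathcal L$, then there is a real invertible $T$ such that $T^{\mathrm T}A$ is symmetric for all $A\in\mathcal L$ and $T^{\mathrm T}A_1$ is positive definite.*

*Proof.* Lemma 2.2 and Propositions 4.3 and 4.4 give a real invertible symmetrizer $T$. Suppose that $T^{\mathrm T}A_1$ is indefinite.

Let $x\neq0$ be real with $x^{\mathrm T}T^{\mathrm T}A_1x=0$, and let $A\in\mathcal L$ satisfy $Ax=0$. Then $Tx$ is a left null vector of $A$, so Lemma 2.2 forces $\dim\ker A\ge2$. These pairs form a real hypersurface in the real locus of $I$. Its Zariski closure contains a divisor pulled back from $\mathbb P^{\ell-1}$, of class $b\xi$ with $b>0$.

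By Lemma 2.3, the image of this divisor in $\mathbb P(\mathcal M)$ has dimension at most $d-2$. So $\xi\,\zeta^{d-1}=0$, contradicting (3). Hence $T^{\mathrm T}A_1$ is definite, and we replace $T$ by $-T$ if necessary. ∎

**Remark 4.9.** Without transitivity, a structure with real spectra need not even lie inside a Hankel structure. Let $W\in\mathbb R^{k\times\ell}$ be generic and $\mathcal L=\{\operatorname{diag}(w)W:w\in\mathbb R^k\}$. Such a matrix is rank deficient exactly when at least $m$ entries of $w$ vanish. Generic leading coefficients in $\mathcal L$ are therefore nonsingular, and all eigenvalues solve nonsingular real linear systems.

The rows of rank-one Hankel matrices lie on a rational normal curve in $\mathbb P^{\ell-1}$, and $\ell+2$ generic points determine such a curve. For $\ell\ge3$ and $m\ge4$, the $k\ge\ell+3$ rows of $W$ lie on no such curve.

## 5 Structure in an application

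Consider a realization problem in which the measurements contain known background signals of unknown amplitude. We are given real sequences $y,u_1,\dots,u_m$ of length $2r+m$, with $r\ge1$. We seek amplitudes $\lambda$ such that $\hat y=y+\sum_j\lambda_ju_j$ satisfies a nontrivial recurrence

$$
x_0\hat y_a+x_1\hat y_{a+1}+\dots+x_r\hat y_{a+r}=0,\qquad a=0,\dots,r+m-1 .
$$

This is an rMEP in $\mathcal H$ with $\ell=r+1$.

**Corollary 5.1.** *Suppose that each $u_j$ is a positive combination of at least $r+1$ sequences $(\tau^a)_a$ with distinct $\tau\in J_j$, where $J_1<\dots<J_m$ are disjoint compact intervals. For every real $y$, there are $\binom{r+m}m$ amplitude vectors, counted with multiplicity, and all are real. In the optimal matching distance, they are globally Lipschitz functions of $y$.*

*Proof.* Combine Proposition 3.2, Theorem 3.4, and (6). ∎

The situation changes when $q\ge2$ output channels, each with at least $r+1$ samples, must satisfy one common recurrence. The coefficient matrices are then stacks of $q$ real Hankel blocks. We assume that they have $k=r+m$ rows in total.

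**Corollary 5.2.** *Let $q,m\ge2$. For every choice of backgrounds that gives nonsingular leading coefficients, some real data have nonreal amplitude vectors. Moreover, $\|B^{-1}\|$ is unbounded over the real simple solutions as the real data vary.*

*Proof.* The stacked structure is transitive, because each Hankel block is transitive and the blocks vary independently. Its dimension is $k+q(\ell-1)$, which exceeds $\dim\mathcal H$. Theorems 4.1 and 4.2 apply. ∎

## 6 Conclusion and future work

For two or more parameters and nonsingular leading coefficients, the real Hankel matrices form, up to a change of bases, the only transitive structure that can guarantee a real spectrum. The $\ell^2$ real degrees of freedom of a Hermitian matrix thus shrink to $2\ell+m-2$. Definite problems in this structure retain much of the symmetric theory: an orthogonal basis of eigentensors, bounds of Lidskii and Weyl type, and pseudospectra that stay close to the spectrum regardless of the gaps between eigenvalues.

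Several questions remain open. We have not classified the non-transitive structures, and Remark 4.9 shows that they contain further examples. We have not optimized the constant in Theorem 3.6, and it would be useful to know how close it can be brought to $1/\nu$. Finally, our results concern linear pencils. The polynomial rMEPs of least squares system identification require a separate analysis.

## Appendix A. On bilinear maps without zero divisors

Let $\mathcal U$ and $\mathcal K$ be nonzero finite-dimensional complex vector spaces. Consider a bilinear product $u\cdot v$ on $\mathcal U\times\mathcal K$ that is nonzero whenever $u$ and $v$ are nonzero. Write $\mathcal U\cdot\mathcal K$ for the span of all products.

**Lemma A.1** (Hopf). *We have $\dim(\mathcal U\cdot\mathcal K)\ge\dim\mathcal U+\dim\mathcal K-1$.*

*Proof.* The projectivized kernel of $\mathcal U\otimes\mathcal K\to\mathcal U\cdot\mathcal K$ misses the Segre variety, which has dimension $\dim\mathcal U+\dim\mathcal K-2$. Its codimension must exceed this number. ∎

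**Lemma A.2** (Kronecker). *Let $e,e'$ be a basis of $\mathcal K$, let $s=\dim\mathcal U$, and suppose that $\dim(\mathcal U\cdot\mathcal K)\le s+1$. Then $\mathcal U$ and $\mathcal U\cdot\mathcal K$ have bases $u_0,\dots,u_{s-1}$ and $f_0,\dots,f_s$ with*

$$
u_j\cdot e=f_j,\qquad u_j\cdot e'=f_{j+1}.
$$

*If the spaces, the product, and $e,e'$ are defined over $\mathbb R$, the bases can be chosen real.*

*Proof.* By Lemma A.1, multiplication by $\alpha e+\alpha'e'$ is an $(s+1)\times s$ pencil. It has full column rank for all $(\alpha,\alpha')\ne0$. Its Kronecker canonical form [5, Chapter XII] therefore contains only singular blocks with one more row than columns, and its size allows exactly one such block. That block is the stated form. Real pencils that are strictly equivalent over $\mathbb C$ are also strictly equivalent over $\mathbb R$, which gives the last claim. ∎
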